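# Investing for All Bequest Goals at Once

Claude

*Autonomous unpublished manuscript*

**Abstract:** An individual consumes at a constant rate $c\ge0$ and invests, without borrowing constraints, in a Black-Scholes market with riskless rate $r>0$. We seek the largest $\kappa$ such that one strategy delivers, for *every* $b>0$, at least $\kappa$ times the maximum probability that wealth at death is at least $b$.

For a constant hazard rate and initial wealth at least $c/r$, we find $\kappa$ and the unique optimal strategy explicitly. For smaller wealth, we give two-sided bounds. For a non-decreasing hazard rate, we prove that $\kappa>0$ if and only if the hazard rate approaches a finite limit at speed $O(t^{-1/2})$. For unbounded hazard rates that satisfy a regular-variation condition, we restrict the goals to $b\le\bar b$ and find the exact asymptotics of $\kappa$ as $\bar b\to\infty$. Under Gompertz's law, $\kappa$ is asymptotic to an explicit multiple of $(\log\bar b)^{-3/4}(\log\log\bar b)^{-1/4}$.

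## 1. Introduction

We determine how much an investor loses by not knowing her bequest goal. Bayraktar and Young (2016), hereafter BY, maximize the probability that wealth at an exponential time of death is at least $b$. They discover that, while wealth is below $b$, the optimal investment does not depend on $b$. The investor still needs to know $b$, because it tells her when to start protecting what she has.

Someone who cannot foresee what her heirs will need has no such signal. We therefore ask whether a single strategy can secure a fixed fraction of the maximum probability for all goals simultaneously. We call the fraction that a strategy secures its *efficiency*.

In the model of BY, the answer is yes. If initial wealth is at least $c/r$, the most efficient strategy follows that of BY below *initial* wealth and, when $c>0$, abruptly reduces its risky holding at that level (Theorem 3.3). For an individual who ages, the answer depends on whether mortality levels off, with a sharp threshold at speed $t^{-1/2}$ (Theorem 4.3). It is no under the laws of Gompertz and Weibull, and for them we compute how fast efficiency is lost as the range of goals grows (Theorem 5.4).

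The problem belongs to the goal-seeking literature that descends from Dubins and Savage (1965) and includes Kulldorff (1993) and Browne (1997, 1999). There, the goal is given. Our criterion is a competitive ratio, of the kind used for online trading by El-Yaniv et al. (2001). To our knowledge, it has not been studied for bequests.

Section 2 defines efficiency and proves two lemmas. Sections 3, 4, and 5 treat constant, non-decreasing, and unbounded hazard rates, respectively. Section 6 discusses the closest earlier work, and Section 7 lists our conclusions and what remains open.

## 2. Statement of the problem and two lemmas

### 2.1 Financial market and efficiency of a strategy

The riskless rate is $r>0$, and the risky asset has drift $\mu>r$ and volatility $\sigma>0$. Set $\theta=(\mu-r)/\sigma$ and $m=\theta^2/2$. If $\pi_t$ is the amount held in the risky asset, wealth satisfies
$$dW_t=\big(rW_t+(\mu-r)\pi_t-c\big)dt+\sigma\pi_t\,dB_t,\qquad W_0=w>0,$$
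and is absorbed at $0$. A strategy $\Pi=\{\pi_t\}$ is any process that is progressively measurable for the augmented filtration $\{\mathcal F_t\}$ of the Brownian motion $B$ and has locally square-integrable paths.

The time of death $\tau$ is independent of $B$. Throughout, its hazard rate $\lambda(t)$ is finite, non-decreasing, and not identically zero. Write $\Lambda(t)=\int_0^t\lambda(u)\,du$ and $f=\lambda e^{-\Lambda}$. Define
$$\phi_c(w,b)=\sup_\Pi\mathbf P(W_\tau\ge b),\qquad \kappa(w,\bar b)=\sup_\Pi\ \inf_{0<b\le\bar b}\frac{\mathbf P(W_\tau\ge b)}{\phi_c(w,b)}.$$
The infimum is the *efficiency of $\Pi$ up to $\bar b$*. When all $b>0$ are allowed, we say *efficiency* and write $\kappa(w)$.

**Remark 2.1.** A non-negative, non-decreasing function is a mixture of indicators of half-lines. Hence, $\Pi$ has efficiency at least $k$ if and only if it earns at least $k$ times the maximum expected utility of bequest for every such utility function, concave or not. This reading of utilities as uncertain goals appears in Castagnoli and LiCalzi (1996).

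### 2.2 Two lemmas

For $v>\theta$, let
$$p=p(v)=1-\frac\theta v,\qquad g=g(v)=rp+\frac{mp}{1-p}=rp+\frac{\theta(v-\theta)}2.$$
Then $g$ increases from $0$ to $\infty$, and $dg/dp=r+v^2/2$.

On each $\mathcal F_t$, define $\mathbf Q$ by $d\mathbf Q/d\mathbf P=e^{-\theta B_t-mt}$. Under $\mathbf Q$, the process $Y_t=B_t+\theta t$ is a Brownian motion, and $V_t=e^{-rt}W_t/w$ is a supermartingale. Put $L^v_t=e^{vY_t-v^2t/2}$ and $d\mathbf Q^v/d\mathbf Q=L_t^v$. When $c=0$, the strategy $\sigma\pi_t=vW_t$ yields $V=L^v$. We call it *portfolio $v$*.

For $E\in\mathcal F_t$, define
$$A_v(t,E)=e^{-gt}\,\mathbf E\big[(W_t/w)^p;E\big]=\mathbf E_{\mathbf Q}\big[V_t^p(L^v_t)^{1-p};E\big],\tag{2.1}$$
and let $A_v(t)=A_v(t,\Omega)$. Part (iii) of the next lemma limits the range of $v$ for which one strategy can perform well.

**Lemma 2.1.** *The following hold for every $c\ge0$ and every strategy.*

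*(i) $e^{-gt}W_t^p$ is a supermartingale. Thus, $A_v(t)$ is non-increasing in $t$ and at most $1$.*

*(ii) $A_v(t,E)\le\mathbf Q^v(E)^{\theta/v}$.*

*(iii) If $\theta<v_1<v_2$ and $t>0$, then*
$$\int_{v_1}^{v_2}A_v(t,E)^{1/p(v)}\,dv\le C(v_1)\sqrt{\frac{2\pi v_2}{\theta t}}\ \mathbf E_{\mathbf Q}[V_t;E],$$
*in which $C(v)=(v/\theta)^{\theta/(2(v-\theta))}$ decreases from $\sqrt e$ to $1$.*

*(iv) If $g(v)=\lambda(s)$, then $\phi_c(w,b)\le e^{gs-\Lambda(s)}(w/b)^p$.*

*Proof.* With $u=\sigma\pi_t/W_t$, the drift of $W^p$ is at most $W^p[p(r+\theta u)-p(1-p)u^2/2]\le gW^p$. Localization and Fatou's lemma give (i). Hölder's inequality in (2.1) gives (ii).

For (iii), let $k_v=\exp\big(-\theta(Y_t-vt)^2/(2vt)\big)$. Then
$$V_t^p(L_t^v)^{1-p}=(V_tk_v)^p\big(e^{Y_t^2/(2t)}k_v\big)^{1-p},\qquad \mathbf E_{\mathbf Q}\big[e^{Y_t^2/(2t)}k_v\big]=\sqrt{v/\theta}.$$
By Hölder's inequality, $A_v(t,E)^{1/p}\le C(v)\mathbf E_{\mathbf Q}[V_tk_v;E]$. Now integrate, and use the pathwise bound $\int_{v_1}^{v_2}k_v\,dv\le\sqrt{2\pi v_2/(\theta t)}$.

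For (iv), let $\tau_b=\inf\{t:W_t\ge b\}$. Because $\Lambda$ is convex,
$$\mathbf P(W_\tau\ge b)\le\mathbf Ee^{-\Lambda(\tau_b)}\le e^{gs-\Lambda(s)}\,\mathbf Ee^{-g\tau_b}.$$
The last expectation is at most $(w/b)^p$ by (i). $\square$

**Lemma 2.2.** *(i) Every wealth process with consumption is dominated by one without consumption that has the same initial wealth.*

*(ii) Let $n>w$ and $0<k<w/(n+c/r)$. Let $W'$ be a wealth process without consumption that starts at $n$. For all small $h>0$, some strategy with consumption $c$ and initial wealth $w$ satisfies*
$$\mathbf P(W_\tau\ge b)\ge k\int_0^\infty f(t+h)\,\mathbf P(W'_t\ge b)\,dt\quad\text{for all }b>0.$$
*As $h\to0$, the integral tends to $\mathbf P(W'_\tau\ge b)$ uniformly in $b$. In particular,*
$$\frac{w}{n+c/r}\,\phi_0(n,b)\le\phi_c(w,b)\le\phi_0(w,b).\tag{2.2}$$

*Proof.* For (i), hold the same risky amounts until the original process is ruined, and save what would have been consumed.

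For (ii), reserve $ch$ to pay for consumption until time $h$. Use the rest to replicate a claim that pays $n+c/r$ at time $h$ on an event of $\mathbf Q$-probability $(w-ch)/(n+c/r)$. The total variation distance between $\mathbf P$ and $\mathbf Q$ on $\mathcal F_h$ tends to $0$, so this event has $\mathbf P$-probability at least $k$ for small $h$. On the event, place $c/r$ in the riskless asset and run the strategy of $W'$, driven by $B_{h+\cdot}-B_h$. Uniform convergence follows from continuity of translation in $L^1$. $\square$

## 3. The case for which the hazard rate is constant

### 3.1 The solution for a known goal

Let $\alpha>1$ and $-\delta<0$ be the roots of $mz^2-(r-\lambda+m)z-\lambda=0$. Then $\lambda=m\alpha\delta$ and $r=m(\alpha-1)(1+\delta)$. Set
$$q=\frac\delta{1+\delta},\qquad\kappa_0=\frac\alpha{\alpha+\delta},\qquad w_*=\max\Big(w,\frac cr\Big),\qquad x_*=w_*-\frac cr.$$
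If $c>0$, let $y_*\in(0,1)$ be the unique solution of
$$\frac cr\cdot\frac{\delta(\alpha-1)y_*^{-1-\delta}-\alpha(1+\delta)y_*^{\alpha-1}}{\alpha+\delta}=x_*,$$
and put $\varepsilon=y_*^{\alpha+\delta}$ and $C_0=\frac cr\frac{\delta(\alpha-1)}{\alpha+\delta}y_*^{-1-\delta}$. If $c=0$, put $y_*=\varepsilon=0$ and $C_0=w$. In both cases,
$$C_0-x_*=\frac{\alpha\varepsilon}{q(\alpha-1)}\,C_0.\tag{3.1}$$
Define
$$\beta=1-\varepsilon,\qquad C_1=\beta^{1/q}C_0,\qquad K=\frac{\kappa_0\,\beta}{1-q+q\beta^{1/q}}.\tag{3.2}$$
Bernoulli's inequality and (3.1) give $C_1\ge x_*$. Therefore, both functions
$$G_i(\zeta)=\frac cr+C_ie^{(1+\delta)\zeta}-(C_i-x_*)e^{(1-\alpha)\zeta},\qquad i=0,1,$$
are increasing. Also, $G_i(0)=w_*$, and $G_0$ maps $(\log y_*,\infty)$ onto $(0,\infty)$.

Suppose $W=G_i(\zeta)$ and the risky holding is $(\theta/\sigma)G_i'(\zeta)$. Itô's formula gives $d\zeta=m(\alpha-\delta)dt+\theta\,dB$. Thus, the generator of $\zeta$, killed at rate $\lambda$, is
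$$m(\partial_\zeta-\delta)(\partial_\zeta+\alpha).\tag{3.3}$$

Define $h$ by $h(G_0(\zeta))=e^{\delta\zeta}-\varepsilon e^{-\alpha\zeta}$. Then $h(0)=0$, $h(w_*)=\beta$, and $h'(G_0(\zeta))=(q/C_0)e^{-\zeta}$. We use the following facts from Theorems 3.1, 4.3, and 5.3 of BY, whose variable $z/z_0$ is our $y_*e^{-\zeta}$.

- **(a)** Below the goal, the optimal holding is $\pi^*(G_0(\zeta))=(\theta/\sigma)G_0'(\zeta)$.
- **(b)** If $b\ge\max(u,c/r)$, then $\phi_c(u,b)=h(u)/h(b)$.
- **(c)** If $b=G_0(\eta)<c/r$, then $\phi_c(u,b)=(1+\delta)\kappa_0e^{-\delta\eta}h(u)$ for $u\le b$. On $[b,c/r]$, the function $1-\phi_c(u,b)$ is a positive multiple of $(c/r-u)^{\alpha/(\alpha-1)}$. The two pieces join with a continuous derivative.

### 3.2 Maximum efficiency

Our candidate is the feedback strategy
$$\hat\pi(u)=\frac\theta\sigma\begin{cases}G_0'(G_0^{-1}(u)),&0<u<w_*,\\[2pt] G_1'(G_1^{-1}(u)),&u\ge w_*.\end{cases}\tag{3.4}$$
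It grows linearly. On compact subsets of $(0,\infty)$, it is bounded away from zero and has bounded variation. For such coefficients, weak existence and pathwise uniqueness hold, so the wealth equation has a unique strong solution up to ruin (Nakao, 1972; Karatzas and Shreve, 1991, Chapter 5).

The upper bound comes from the conflict between the goal $w_*$ and arbitrarily large goals.

**Proposition 3.1.** *If $\mathbf P(W_\tau\ge b)\ge k\phi_c(w,b)$ for all $b\ge w_*$, then $k\le K$. If $k=K$, then $\pi_t=\hat\pi(W_t)$ almost everywhere before ruin.*

*Proof.* At $p=q$, we have $g=\lambda$ and $dg/dp=\lambda/(q\kappa_0)$. By Lemma 2.1(i), $\ell=\lim_{t\to\infty}e^{-\lambda t}\mathbf EW_t^q$ exists. For fixed $t$, the same lemma gives, as $p\uparrow q$,
$$\int_0^\infty pb^{p-1}\mathbf P(W_\tau\ge b)\,db=\mathbf EW_\tau^p\le O(1)+\frac{\lambda e^{-\lambda t}\,\mathbf EW_t^p}{\lambda-g}.$$
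Multiply by $q-p$, let $p\uparrow q$, and then let $t\to\infty$. We obtain $\liminf_{b\to\infty}b^q\mathbf P(W_\tau\ge b)\le\kappa_0\ell$. Because $h(b)\sim(b/C_0)^q$, the hypothesis and (b) imply
$$\ell\ge\frac{k\,h(w)C_0^q}{\kappa_0},\qquad\mathbf P(W_\tau\ge w_*)\ge\frac{k\,h(w)}\beta.\tag{3.5}$$

Next, define
$$\Psi_i(\zeta)=\frac{C_i}qe^{\delta\zeta}-\frac{\alpha-1}\alpha(C_i-x_*)e^{-\alpha\zeta},\qquad j=\Psi_0(0)-\Psi_1(0)=\frac{C_0-C_1}{\delta\kappa_0}\ge0.$$
Direct calculation gives $\Psi_i'=e^{-\zeta}G_i'$ and $\lambda\Psi_i=e^{-\zeta}(rG_i-c+mG_i')$.

Let $\Psi=\Psi_0\circ G_0^{-1}=(C_0/q)h$ below $w_*$, and let $\Psi=j+\Psi_1\circ G_1^{-1}$ on $[w_*,\infty)$. This function is non-negative, concave, $C^1$, and piecewise $C^2$. Moreover, $\Psi(0)=0$, and $\Psi(u)\sim C_1^{1-q}u^q/q$ at infinity. Use the right second derivative at $w_*$. For every $u>0$ and every holding $y$,
$$(ru-c+(\mu-r)y)\Psi'+\tfrac12\sigma^2y^2\Psi''-\lambda\Psi=-\lambda j\mathbf 1_{\{u\ge w_*\}}-\tfrac12\sigma^2|\Psi''|\,(y-\hat\pi(u))^2.$$
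Let $\tau_0$ be the time of ruin. The Itô-Tanaka formula, localization, and Fatou's lemma yield
$$\Psi(w)\ge j\,\mathbf P(W_\tau\ge w_*)+\frac{C_1^{1-q}}q\,\ell+\frac{\sigma^2}2\,\mathbf E\int_0^{\tau_0}e^{-\lambda t}|\Psi''(W_t)|\,(\pi_t-\hat\pi(W_t))^2dt.$$
By (3.5) and $q/\delta=1-q$, the first two terms on the right sum to at least
$$\frac{k\,\Psi(w)}{\kappa_0\beta}\Big[(1-q)(1-\beta^{1/q})+\beta^{1/q}\Big]=\frac kK\,\Psi(w).$$
Both claims follow. $\square$

**Proposition 3.2.** *Under $\hat\pi$, we have $\mathbf P(W_\tau\ge b)\ge K\phi_c(w,b)$ for all $b\ge w_*$.*

*Proof.* Write $b=G_1(\eta)$ with $\eta\ge0$. We construct the probability $U$ of meeting $b$ as a function of starting wealth. Below $w_*$, let $U=U_*h/\beta$. Above $w_*$, use the coordinate $\zeta=G_1^{-1}(u)$, and let $U$ solve
$$U_\zeta+\alpha U=\alpha\min\big(1,e^{\delta(\zeta-\eta)}\big),\qquad U|_{\zeta=0}=U_*.$$
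Then $U$ is bounded and vanishes at zero wealth. On each side of $w_*$, the operator (3.3) maps $U$ to $-\lambda\mathbf 1_{\{u\ge b\}}$. The derivative in wealth is continuous at $w_*$ exactly when
$$U_*\Big(\alpha+\frac{qG_1'(0)}{\beta C_0}\Big)=\alpha e^{-\delta\eta}.$$
Since $G_1'(0)=(\alpha+\delta)C_1-(\alpha-1)x_*$, identity (3.1) shows that the parenthesis equals $\alpha/K$. Take $U_*=Ke^{-\delta\eta}$. Itô's formula then gives
$$\mathbf P(W_\tau\ge b)=U(w)=Ke^{-\delta\eta}h(w)/\beta.$$

Define $\xi\ge0$ by $\beta e^{\delta\xi}=h(b)$. By (b), it remains to show that $\eta\le\xi$, that is, $b\le G_1(\xi)$.

Write $b=G_0(\zeta)$, and regard $N=(b-c/r)e^{-(1+\delta)\xi}$ as a function of $z=e^{-(\alpha+\delta)\xi}\in(0,1]$. Then $N(1)=x_*$ and $N(0+)=C_1$. From $db/d\xi=(1+\delta)C_0e^\zeta h(b)$, we get
$$\frac{dN}{dz}=-\frac{1+\delta}{\alpha+\delta}\,(\beta C_0-x_*)\,e^{(\alpha-1)(\xi-\zeta)}.$$
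Here $\beta C_0\ge C_1\ge x_*$. Also, $e^{\delta(\xi-\zeta)}=(1-\varepsilon e^{-(\alpha+\delta)\zeta})/\beta$ is non-increasing in $z$. Thus, $N$ is convex and lies below its chord:
$$N\le C_1-(C_1-x_*)z.$$
This inequality is $b\le G_1(\xi)$. $\square$

If $w\ge c/r$, then $\phi_c(w,b)=1$ for all $b\le w$, so the guarantee for the goal $w$ covers every smaller goal. The two propositions therefore prove the following.

**Theorem 3.3.** *Suppose the hazard rate is constant and $w\ge c/r$. Then*
$$\kappa(w)=\frac{\alpha}{\alpha+\delta}\cdot\frac{\beta}{1-q+q\beta^{1/q}},$$
*and (3.4) is the unique strategy that attains this efficiency. If $w<c/r$, the same value and strategy solve the problem in which goals are restricted to $b\ge c/r$.*

**Remark 3.1.** If $c=0$, then $\beta=1$ and $\kappa(w)=\kappa_0$. It is optimal to follow $\pi^*$ forever. If $c>0$, this is no longer optimal: $\hat\pi$ drops by $(\theta/\sigma)(\alpha+\delta)(C_0-C_1)>0$ at $w_*$. Thus, for $w\ge c/r$, an investor with no particular goal treats her initial wealth as a reference point.

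### 3.3 Initial wealth below $c/r$

**Proposition 3.4.** *Suppose the hazard rate is constant and $w<c/r$. Following $\pi^*$ at all levels of wealth has efficiency exactly $1-q$. Hence, $1-q\le\kappa(w)\le K$.*

*Proof.* Here $x_*=0$, so $\varepsilon=q(\alpha-1)/\alpha$ and $\kappa_0\beta=1-q$. Let $b=G_0(\eta)$, and start from $u=G_0(\zeta)$. By (3.3) and smooth pasting at $\eta$, the probability $U$ of meeting $b$ equals $\kappa_0e^{-\delta\eta}h(u)$ for $\zeta\le\eta$. For $\zeta\ge\eta$, the function $1-U$ is a multiple of $e^{-\alpha\zeta}$.

If $b\ge c/r$, then (b) gives $U/\phi_c=\kappa_0(1-\varepsilon e^{-(\alpha+\delta)\eta})\ge1-q$ at $u=w$. If $w\le b<c/r$, then (c) gives $U/\phi_c=1-q$.

Finally, suppose $b<w$. On $[\eta,0)$, fact (c) gives
$$\Delta(\zeta):=e^{\alpha\zeta}\big[(1+\delta)U-\phi_c\big]=\delta e^{\alpha\zeta}-k_1+k_2\big(1-e^{(\alpha+\delta)\zeta}\big)^{\alpha/(\alpha-1)},$$
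with constants $k_1$ and $k_2>0$, and with $\Delta(\eta)=\Delta'(\eta)=0$. For some $k_3>0$,
$$e^{-\alpha\zeta}\Delta'(\zeta)=\alpha\delta-k_3e^{\delta\zeta}\big(1-e^{(\alpha+\delta)\zeta}\big)^{1/(\alpha-1)}.$$
Logarithmic differentiation shows that the subtracted term decreases wherever $e^{(\alpha+\delta)\zeta}>\varepsilon$, that is, wherever wealth is positive. Thus, $\Delta'\ge0$ and $\Delta\ge0$, so $U\ge(1-q)\phi_c$. The upper bound on $\kappa(w)$ is Proposition 3.1. $\square$

**Remark 3.2.** For $r=0.02$, $\lambda=0.04$, and $\theta=0.3$, the bounds in Proposition 3.4 are approximately $0.586$ and $0.638$, and $\kappa_0\approx0.641$.

## 4. The case for which the hazard rate is non-decreasing

Let $\lambda_\infty=\lim_{t\to\infty}\lambda(t)$. In this section, we show that positive efficiency is equivalent to the condition
$$\lambda_\infty<\infty\quad\text{and}\quad\lambda_\infty-\lambda(t)=O(t^{-1/2}).\tag{4.1}$$

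**Proposition 4.1.** *If $c=0$ and some strategy has efficiency $k>0$, then (4.1) holds.*

*Proof.* We may assume $\lambda(s)<\lambda_\infty$ for all $s$. Fix $s>0$ with $\lambda(s)>0$, and set $v_s=g^{-1}(\lambda(s))$ and $v_\infty=g^{-1}(\lambda_\infty)\le\infty$.

For $v\in[v_s,v_\infty)$, the function $f(t)e^{gt}$ is integrable. Compare the strategy with portfolio $v$ under the utility $u^p$. By Remark 2.1,
$$\int_0^\infty f(t)e^{gt}A_v(t)\,dt\ge k\int_0^\infty f(t)e^{gt}\,dt.$$
The function $f(t)e^{gt}=\lambda(t)e^{gt-\Lambda(t)}$ is non-decreasing on $[0,s]$. Hence, $[0,ks/2]$ carries at most the fraction $k/2$ of its integral. Lemma 2.1(i) now forces $A_v(ks/2)\ge k/2$.

By Lemma 2.1(iii), for every $v_2\in(v_s,v_\infty)$,
$$(k/2)^{1/p(v_s)}\,(v_2-v_s)\le\sqrt{\frac{4\pi e\,v_2}{\theta ks}}.$$
For fixed $s$, this bounds $v_2$, so $v_\infty<\infty$. Letting $v_2\uparrow v_\infty$ gives $v_\infty-v_s=O(s^{-1/2})$. Because $g$ is smooth, (4.1) follows. $\square$

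**Proposition 4.2.** *If $c=0$ and (4.1) holds, then portfolio $v=g^{-1}(\lambda_\infty)$ has positive efficiency.*

*Proof.* Scale so that $w=1$. The probability of meeting $b$ is bounded away from zero on bounded sets of goals, so it suffices to consider $b=e^x$ with $x$ large. Put $q=p(v)$, $\nu=r+v^2/2$, and $s=x/\nu$. The function $D(t)=\lambda_\infty t-\Lambda(t)$ is non-decreasing.

We have $d\mathbf Q^v/d\mathbf P=e^{-\lambda_\infty t}W_t^q$. Under $\mathbf Q^v$, the variable $\log W_t$ is normal with mean $\nu t$ and variance $v^2t$. Hence, for $s\le t\le s+\sqrt s$,
$$e^{-\lambda_\infty t}\,\mathbf P(W_t\ge b)\ge e^{-q(x+1)}\mathbf Q^v(x\le\log W_t\le x+1)\ge\frac{k_1e^{-qx}}{\sqrt s},$$
with $k_1>0$ independent of $x$. Integrating against $\lambda(t)e^{D(t)}$ gives $\mathbf P(W_\tau\ge b)\ge k_1\lambda(s)e^{D(s)-qx}$.

Now let $p_s=p(g^{-1}(\lambda(s)))$. Lemma 2.1(iv) gives
$$\log\phi_0(1,b)\le D(s)-qx+s\big[\lambda(s)-\lambda_\infty-\nu(p_s-q)\big].$$
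The bracket is the first-order Taylor remainder of $g$, as a function of $p$, at $q$. By (4.1), it is $O(1/s)$. The two estimates prove the claim. $\square$

**Theorem 4.3.** *Suppose the hazard rate is non-decreasing. For every $c\ge0$ and $w>0$, we have $\kappa(w)>0$ if and only if (4.1) holds.*

*Proof.* If $\kappa(w)>0$, then Lemma 2.2(i) and (2.2) provide a strategy of positive efficiency for $c=0$. Proposition 4.1 applies.

Conversely, apply Lemma 2.2(ii) to the portfolio of Proposition 4.2, started at some $n>w$. The resulting strategy has positive efficiency, because $f(t+h)\ge e^{-\lambda_\infty h}f(t)$ and $\phi_0(n,b)\ge\phi_c(w,b)$. $\square$

**Remark 4.1.** The criterion does not involve the market, consumption, or wealth. It holds for logistic hazard rates. Boundedness alone is insufficient: for $\lambda(t)=\lambda_\infty(1-(1+t)^{-a})$ with $a>0$, positive efficiency is possible exactly when $a\ge1/2$.

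## 5. The case for which the hazard rate is unbounded

If $\lambda_\infty=\infty$, then $\kappa(w)=0$. We now find the decay of $\kappa(w,\bar b)$ under the following assumption.

**(R)** *The hazard rate tends to $\infty$ and is $C^1$, with $\lambda'>0$, for large $t$. The derivative of its inverse is regularly varying at infinity with index $\gamma-1$, for some $\gamma\ge0$.*

Gompertz's and Makeham's laws have $\gamma=0$. A Weibull hazard rate proportional to $t^k$ has $\gamma=1/k$. We use the uniform convergence theorem and Karamata's integration theorem for regularly varying functions (Bingham et al., 1987, Section 1.5).

### 5.1 Maximum probability of reaching a large goal

Put $\Gamma=1+\gamma/2$. For $v$ greater than a large constant $v_0$, define
$$s=s(v)=\lambda^{-1}(g(v)),\qquad x(v)=\Big(r+\frac{v^2}2\Big)s,$$
$$J(v)=\frac{2s}\theta\sqrt{\frac{\Gamma\lambda'(s)}{2\pi}},\qquad I(v)=\int_{v_0}^vJ(u)\,du.$$
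As $v\to\infty$, we have $g\sim\theta v/2$, $g'\to\theta/2$, and $vs'/s\to\gamma$. The functions $s$, $\lambda'(s)=g'/s'$, $x$, and $J$ are regularly varying with indices $\gamma$, $1-\gamma$, $2+\gamma$, and $(1+\gamma)/2$, respectively. Also,
$$x'(v)\sim\Gamma vs,\qquad I(v)\sim\frac{2vJ(v)}{3+\gamma}.\tag{5.1}$$

Say that $t$ is *near* $s$ if $t=s+z/\sqrt{\lambda'(s)}$ with $z$ bounded. Because $vs'\sqrt{\lambda'(s)}\to\infty$, such a $t$ equals $s(u)$ for some $u\sim v$. Therefore, $t\sim s$, $\lambda(t)\sim\theta v/2$, and $\lambda'(t)\sim\lambda'(s)$, uniformly for bounded $z$.

Define
$$y(t,x)=\sqrt{2t(x-rt)},\qquad F(t,x)=\theta y(t,x)+(r-m)t-\Lambda(t),$$
and define $H$ by $H(x(v))=F(s(v),x(v))$. At $(s(v),x(v))$, we have $y=vs$, $F_t=0$, and $F_x=\theta/v$. Hence, at $x=x(v)$,
$$H(x)-x=gs-\Lambda(s)-px,\qquad H'(x)=\frac\theta v,\qquad H''(x)\sim-\frac\theta{\Gamma v^3s}.\tag{5.2}$$
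For $t$ near $s$, we have $F_{tt}=-\lambda'(t)-\theta x^2/y^3\sim-\Gamma\lambda'(s)$. Thus,
$$F(t,x)-H(x)=-\Gamma z^2/2+o(1).\tag{5.3}$$

Finally, suppose $a>0$ and $\log a=O(\log v)$. For $t$ near $s$ and $x=x(v)$, define $y_a>0$ by $y_a^2=y(t,x)^2-2t\log a$. Then $y_a-y=O((\log v)/v)\to0$. The Gaussian tail asymptotic gives
$$\mathbf Q(Y_t\ge y_a)\sim\frac{a\,e^{rt-x}}{v\sqrt{2\pi s}},\qquad e^{-\Lambda(t)}\mathbf P(Y_t\ge y_a)\sim\frac{a\,e^{F(t,x)-x}}{v\sqrt{2\pi s}}.\tag{5.4}$$

**Proposition 5.1.** *Under (R), for all $c\ge0$ and $w>0$, we have $\phi_c(w,we^x)\sim e^{H(x)-x}$ as $x\to\infty$.*

*Proof.* The upper bound follows from Lemma 2.1(iv) and (5.2).

For the lower bound, first let $c=0$ and $w=1$. Fix $\eta\in(0,1)$, and take $x=x(v)$, $t=s$, and $a=(1-\eta)v\sqrt{2\pi s}$. By (5.4), the claim $e^x\mathbf 1_{\{Y_s\ge y_a\}}$ at time $s$ costs less than $1$ for large $v$. Replicate it, and then hold the riskless asset. The goal is met with probability at least $(1-\eta-o(1))e^{H(x)-x}$.

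For general $c$ and $w$, scaling, (2.2), and $H'\to0$ give
$$\phi_c(w,we^x)\ge\frac w{n+c/r}\,\phi_0\Big(1,\frac wne^x\Big)\sim\frac n{n+c/r}\,e^{H(x)-x}.$$
Let $n\to\infty$. $\square$

### 5.2 Maximum efficiency up to a large goal

Let $X=\log(\bar b/w)$, and define $\bar v$ by $x(\bar v)=X$. All limits in this subsection are taken as $\bar b\to\infty$. We first show that it suffices to spread wealth over the portfolios $v$ with density proportional to $J$, apart from a vanishing reserve for small goals.

**Proposition 5.2.** *Under (R), $\liminf\kappa(w,\bar b)I(\bar v)\ge1$.*

*Proof.* Begin with $c=0$ and initial wealth $1$, and fix $\eta\in(0,1)$.

*Small goals.* Let $\omega=X^{-1/2}/\log X$. For each $i=0,\dots,\lceil\sqrt X\rceil$, open an account with capital $\omega$ that meets the goal $e^i$ with at least half the maximum probability. The total capital used is $o(1)$. By scaling and (2.2), these accounts ensure
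$$\mathbf P(W_\tau\ge b)\ge\frac\omega6\,\phi_0(1,b),\qquad 0<b\le e^{\sqrt X}.\tag{5.5}$$
As a function of $X$, the quantity $I(\bar v)$ is regularly varying with index $(3+\gamma)/(4+2\gamma)>1/2$. Thus, $\omega I(\bar v)\to\infty$.

*Large goals.* For $u\in[v_0,(1+\eta)\bar v]$, place capital $\rho(u)\,du$ in portfolio $u$, in which
$$\rho(u)=\frac{(1-\eta)J(u)}{I((1+\eta)\bar v)}.$$
This uses capital $1-\eta$.

Let $x=x(v)\in[\sqrt X,X]$, let $t$ be near $s$, and put $a=(1-\eta)\rho(v)\sqrt{2\pi/s}$. In this range, $\log\bar v=O(\log v)$. Hence, $\log a=O(\log v)$, and the estimates below are uniform in $x$.

On $\{Y_t\ge y_a\}$, these accounts are worth at least
$$e^{rt}\int\rho(u)e^{uy_a-u^2t/2}du=\frac{e^x}a\int\rho(u)e^{-t(u-y_a/t)^2/2}du.$$
Because $y_a/t\sim v$ and $t\to\infty$, the last integral is at least $(1-o(1))\rho(v)\sqrt{2\pi/s}$. Therefore, $W_t\ge e^x$ on this event once $X$ is large.

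Integrate the second estimate in (5.4) against $\lambda(t)\,dt$ over $|z|\le Z$. Use (5.3) and Proposition 5.1, and then let $Z\to\infty$. We obtain
$$\frac{\mathbf P(W_\tau\ge e^x)}{\phi_0(1,e^x)}\ge(1-o(1))\,\frac{a}{v\sqrt{2\pi s}}\cdot\frac{\theta v}2\sqrt{\frac{2\pi}{\Gamma\lambda'(s)}}=\frac{(1-\eta)^2-o(1)}{I((1+\eta)\bar v)}.\tag{5.6}$$

*General $c$ and $w$.* Scale this strategy to initial wealth $n>w$. Apply Lemma 2.2(ii), choosing $h$ sufficiently small for each $X$. By (5.5), the ratio for goals $b\le ne^{\sqrt X}$ is at least a constant times $\omega$.

For the remaining goals $b\le\bar b$, Proposition 5.1 and $H'\to0$ give $\phi_0(n,b)\sim(n/w)\phi_c(w,b)$. Thus, the bound (5.6) is multiplied by $kn/w+o(1)$. Let $k\uparrow w/(n+c/r)$, then $n\to\infty$ and $\eta\to0$. $\square$

**Proposition 5.3.** *Under (R), $\limsup\kappa(w,\bar b)I(\bar v)\le1$.*

*Proof.* Consider any strategy, possibly depending on $\bar b$, with efficiency $k$ up to $\bar b$. We may assume $k\ge1/I(\bar v)$.

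Fix $\chi\in(0,1)$, an integer $n$, and a small $\eta>0$. Put $u_j=\chi^j\bar v$ and $t_j=s(u_j)$. For $j=1,\dots,n$, define
$$D_j=[u_j+\eta\bar v,\ u_{j-1}-\eta\bar v],\qquad E_j=\{u_j\le Y_{t_n}/t_n<u_{j-1}\}.$$
The events $E_j$ are disjoint and belong to $\mathcal F_{t_n}$. We bound from below the capital that the strategy must devote to each of them.

All estimates below are uniform over $v\in D_j$. Write $M=e^{gs-\Lambda(s)}$. Call a quantity *negligible* if it is $o(\bar v^{-N})$ for every $N$.

*Step 1.* By the definition of efficiency,
$$\int_0^\infty f(t)e^{gt}A_v(t)\,dt=\mathbf E(W_\tau/w)^p\ge k\int_{-\infty}^Xp\,e^{p\xi}\phi_c(w,we^\xi)\,d\xi.$$
By Proposition 5.1, the last integrand is asymptotic to $e^{H(\xi)-\theta\xi/v}$ for large $\xi$. By (5.2), this function is maximized at $x(v)$, with value $M$. Its width $\sqrt{v^3s}$ is $o(x(v))$ and $o(X-x(v))$, and the asymptotic for $H''$ holds uniformly on that scale. Hence,
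$$\int_0^\infty f(t)e^{gt}A_v(t)\,dt\ge(1-o(1))\,kM\sqrt{2\pi\Gamma v^3s/\theta}.\tag{5.7}$$

*Step 2.* The concave function $gt-\Lambda(t)$ is maximized at $s$. Near $s$, it equals $\log M-z^2/2+o(1)$, and concavity controls the tails. Integration by parts gives
$$\int_0^\infty f(t)e^{gt}dt=1+g\int_0^\infty e^{gt-\Lambda(t)}dt\sim gM\sqrt{2\pi/\lambda'(s)}.\tag{5.8}$$
The contribution of $[0,t_j]$ to the left side is at most
$$t_j\,gM\exp\Big(-\int_{u_j}^v\big(g(v)-g(u)\big)s'(u)\,du\Big).$$
The integral in the exponent has order $\bar v^2s'(\bar v)$, which is regularly varying with index $1+\gamma$. So this contribution is $M$ times a negligible quantity.

Since $A_v(t)$ is non-increasing in $t$ and at most $1$, (5.7) and (5.8) imply
$$A_v(t_j)\ge(1-o(1))\,kJ(v)\sqrt{\frac{2\pi v}{\theta s(v)}}.\tag{5.9}$$

*Step 3.* By Lemma 2.1(ii) and a Gaussian tail bound,
$$A_v(t_j,E_j^c)\le2\exp(-\theta\eta^2\bar vt_n/2),$$
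which is negligible. The logarithm of the right side of (5.9) is $O(\log\bar v)$, and $1/p-1=O(1/\bar v)$. Therefore, (5.9) remains true with $A_v(t_j,E_j)^{1/p}$ on the left.

Integrate over $D_j$, and apply Lemma 2.1(iii):
$$k\int_{D_j}J(v)\sqrt{\frac v{s(v)}}\,dv\le(1+o(1))\sqrt{\frac{u_{j-1}}{t_j}}\ \mathbf E_{\mathbf Q}[V_{t_j};E_j].$$
On $D_j$, we have $v/s(v)\ge u_j/t_{j-1}\sim\chi^{1+\gamma}u_{j-1}/t_j$. Also, because $t_j\ge t_n$,
$$\sum_j\mathbf E_{\mathbf Q}[V_{t_j};E_j]\le\sum_j\mathbf E_{\mathbf Q}[V_{t_n};E_j]\le1.$$
Summing over $j$ gives
$$k\sum_{j=1}^n\int_{D_j}J(v)\,dv\le\chi^{-(1+\gamma)/2}+o(1).$$
By regular variation, the sum on the left, divided by $I(\bar v)$, has a limit. That limit tends to $1$ as $\eta\to0$ and then $n\to\infty$. Finally, let $\chi\uparrow1$. $\square$

**Theorem 5.4.** *Suppose (R) holds, and define $T$ by $T\lambda(T)^2=m\log\bar b$. For every $c\ge0$ and $w>0$, as $\bar b\to\infty$,*
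$$\kappa(w,\bar b)\sim\frac{3+\gamma}2\sqrt{\frac\pi{2+\gamma}}\ \frac{\lambda(T)}{\sqrt{\lambda'(T)}\,\log\bar b}.$$

*Proof.* Propositions 5.2 and 5.3 give $\kappa(w,\bar b)\sim1/I(\bar v)$. Because $s(v)g(v)^2\sim mx(v)$ is regularly varying with positive index, $T=s(u)$ for some $u\sim\bar v$. Substitute $\bar v\sim2\lambda(T)/\theta$ and $\bar v^2T\sim2\log\bar b$ into (5.1). $\square$

**Corollary 5.5.** *If $\lambda(t)=\lambda_0+\lambda_1e^{\nu t}$, with $\lambda_0\ge0$ and $\lambda_1,\nu>0$, then*
$$\kappa(w,\bar b)\sim\frac{3\sqrt{2\pi}}4\Big(\frac{\theta^2}\nu\Big)^{1/4}(\log\bar b)^{-3/4}(\log\log\bar b)^{-1/4}.$$
*If $\lambda(t)=\lambda_1t^k$ with $\lambda_1,k>0$, then $\kappa(w,\bar b)$ is asymptotic to a positive multiple of $(\log\bar b)^{-(3k+1)/(4k+2)}$.*

*Proof.* In the first case, $\gamma=0$, $\lambda'(T)\sim\nu\lambda(T)$, and $T\sim(\log\log\bar b)/(2\nu)$. In the second, $T$ is proportional to $(\log\bar b)^{1/(2k+1)}$. Apply Theorem 5.4. $\square$

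## 6. Relationship with earlier work

BY supply the benchmark in Section 3, through facts (a)–(c), and the goal independence that prompts our question. For $c=0$, that benchmark is also contained in Browne (1997).

Three recent papers are close to ours. Campbell et al. (2026) consider a goal of random size that is due at an exponential time. Their investor knows the distribution of the goal, whereas our guarantee holds for every distribution.

Liang et al. (2026) maximize the expected value of a general discount function at the time a given goal is reached. With the survival function as discount, this corresponds to $\phi_0$. For a zero interest rate, they characterize the smooth value functions. They do not compare one strategy across goals.

Clerico et al. (2026) show, in discrete-time testing by betting, that a suitable bounded constant bet is within a constant factor of optimal for every threshold when first passage is discounted exponentially. This parallels the goal independence of BY. Their reward is earned at first passage, so they do not face the conflict in Proposition 3.1 between keeping a low goal and pursuing a high one.

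Several of our tools are classical. Lemma 2.1(i) is the calculation of Merton (1969), and bounding goal probabilities by power utilities is standard in large-deviations investment (Pham, 2003). The quantity (2.1) is a Hellinger integral, and Lemma 2.1(iii) is in the spirit of packing arguments in statistics. Digital claims solve fixed-deadline goal problems (Kulldorff, 1993; Browne, 1999). Dividing capital among thresholds appears in Dawid et al. (2011). Mixtures of exponential martingales and of constant-proportion portfolios appear in Robbins and Siegmund (1970) and Cover (1991), respectively. Section 5 adds the mixing density suited to the lifetime distribution and the proof that no strategy does asymptotically better.

## 7. Summary and future work

We studied the largest fraction of the maximum probability of reaching a bequest goal that one strategy can secure for all goals.

- For a constant hazard rate and $w\ge c/r$, this fraction is $K$ in (3.2), and only (3.4) attains it. For $w<c/r$, it lies between $1-q$ and $K$.
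- For a non-decreasing hazard rate, it is positive exactly when the hazard rate approaches a finite limit at speed $O(t^{-1/2})$.
- Under (R), the fraction for goals up to $\bar b$ has the exact asymptotics of Theorem 5.4, which do not depend on $c$ or $w$.

We have not determined the exact fraction for a constant hazard rate when $w<c/r$ and all goals are allowed. Non-monotone or decreasing hazard rates, borrowing constraints, and markets with life insurance also remain to be treated.
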